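\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\bb}{\mathbb{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Bo}{\mathsf{b}}
\newcommand{\Mo}{\mathsf{m}}
\newcommand{\Fr}{\mathsf{f}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{Sharp loss of regularity for the infinitesimal\\ Bercovici--Pata bijections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of cumulants can be read as Boolean, monotone or free. This gives six Bercovici--Pata bijections, which extend algebraically to infinitesimal laws. For the Boolean-to-free map and the Belinschi--Nica semigroup, the extension is due to Celestino, Ebrahimi-Fard and Perales.

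In this paper, we determine how far this algebraic picture can be made analytic. We work in one variable, with compactly supported laws and convergent infinitesimal cumulant series. In the worst case, passing from Boolean to monotone costs exactly one derivative, from Boolean to free exactly two, and from monotone to either of the other types exactly three. The two maps that start from the free side can send a signed measure to a functional which is not a compactly supported distribution. The infinitesimal Belinschi--Nica semigroup costs exactly two derivatives at every positive time.

The same numbers govern the ordinary bijections. For laws whose L\'evy--Khintchine data are uniformly bounded and stay away from zero, the four maps with finite loss are H\"older continuous in the $1$-Wasserstein distance, with optimal exponents $1/2$, $1/3$, $1/4$ and $1/4$. The other two are not H\"older continuous.
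\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Free \cite{Voi86}, Boolean \cite{SW97} and monotone \cite{Mur00} probability each have an additive convolution, a class of infinitely divisible laws and a family of cumulants; see \cite{HS11,AHLV15}. Bercovici and Pata \cite{BP99} showed that Boolean and free infinitely divisible laws with the same L\'evy--Khintchine data arise from the same limit theorems. The monotone case was added in \cite{Has10,AW14}. For compactly supported laws, these bijections keep the sequence of cumulants and change its type. Belinschi and Nica \cite{BN08} embedded the Boolean-to-free bijection, at time $t=1$, in the semigroup
$$
 \bb_t(\mu)=\big(\mu^{\boxplus(1+t)}\big)^{\uplus\frac1{1+t}},\qquad t\ge0 .
$$

Infinitesimal probability \cite{BGN03,BS12,FN10,Has11} replaces a law $\mu$ by $\tilde\mu=\mu+\hbar\mu'$, where $\hbar^2=0$ and $\mu'$ is a linear functional on polynomials with $\mu'(1)=0$. Celestino, Ebrahimi-Fard and Perales \cite{CEP19} proved that the relations among the three families of cumulants survive in this setting. They also constructed an infinitesimal semigroup $\tilde\bb_t$, whose value at $t=1$ is the infinitesimal Boolean Bercovici--Pata map. These results are algebraic, in that $\mu'$ is an arbitrary functional. Infinitesimal free convolution, on the other hand, is known to preserve several spaces of Schwartz distributions \cite{BS12}. One may therefore ask how much regularity of $\mu'$ is kept by $\tilde\bb_t$ and by the other changes of cumulants.

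Some of it is lost. The law $\delta_1+\hbar(\delta_0-\delta_1)$ has Boolean cumulants $1-\hbar,\hbar,0,0,\dots$. If we read them as free cumulants, we get the moments $(1-\hbar)^n+\binom n2\hbar$. Thus $\tilde\bb_1$ turns the signed measure $\delta_0-\delta_1$ into the functional $f\mapsto\frac12f''(1)-f'(1)$. We find the exact worst-case loss for all six bijections.

To state the results, we call
\begin{equation}
\label{eq:K}
 K(z)=\gamma+\int_\rr\frac{d\sigma(x)}{z-x}=\sum_{n\ge1}c_nz^{1-n}
\end{equation}
a \emph{generator} if $\gamma\in\rr$ and $\sigma$ is a finite positive measure with compact support. For $X\in\{\Bo,\Mo,\Fr\}$, let $\mu^X(K)$ be the probability measure whose Boolean, monotone or free cumulants, respectively, are the $c_n$. Let
\begin{equation}
\label{eq:k}
 k(z)=\sum_{n\ge1}c_n'z^{1-n},\qquad c_n'\in\rr,
\end{equation}
be a series that converges for large $|z|$. We write $\tilde\mu^X=\tilde\mu^X(K,k)$ for the infinitesimal law whose cumulants of type $X$ are $c_n+\hbar c_n'$. The six bijections are the maps $\tilde\mu^X\mapsto\tilde\mu^Y$ with $X\neq Y$.

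We measure regularity through the infinitesimal Cauchy transform $g(z)=\sum_n\mu'(x^n)z^{-n-1}$, assumed to converge for large $|z|$. Put $\|g\|_y=\int_\rr|g(x+iy)|\,dx$ and define the \emph{order}
$$
 \ord\tilde\mu=\inf\big\{\alpha>0:\ g\text{ extends analytically to }\cc^+\text{ and }\|g\|_y=O(y^{-\alpha})\text{ as }y\downarrow0\big\},
$$
with $\inf\emptyset=\infty$. A signed measure $\mu'$ has order $0$, and the $j$-th derivative of a point mass has order $j$. Every compactly supported Schwartz distribution has finite order. Finally, let $\ell(X,Y)$ be given by the table
$$
\begin{array}{c|ccc}
 \ell(X,Y)&Y=\Bo&Y=\Mo&Y=\Fr\\ \hline
 X=\Bo&\cdot&1&2\\
 X=\Mo&3&\cdot&3\\
 X=\Fr&\infty&\infty&\cdot
\end{array}
$$

\begin{theorem}
\label{Thm1}
Consider pairs $(K,k)$, where $K$ is a generator and $k$ is a convergent series \eqref{eq:k}.
\begin{enumerate}
\item Let $X\in\{\Bo,\Mo\}$ and $Y\ne X$. Every pair satisfies
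$$
 \ord\tilde\mu^Y\le\ord\tilde\mu^X+\ell(X,Y).
$$
For every real $\alpha\ge0$, some pair has $\ord\tilde\mu^X=\alpha$ and $\ord\tilde\mu^Y=\alpha+\ell(X,Y)$.
\item There is a pair for which $\tilde\mu^\Fr$ consists of the semicircle law and an absolutely continuous signed measure, while $\ord\tilde\mu^\Bo=\ord\tilde\mu^\Mo=\infty$.
\end{enumerate}
\end{theorem}

The infinitesimal bijections are the derivatives of the ordinary ones, and our estimates are uniform enough to be integrated. Write $v=\sigma(\rr)$. For $R\ge1$, let $\KK_R$ be the set of generators with $\operatorname{supp}\sigma\subset[-R,R]$ and $|\gamma|+v\le R$. Let $\KK_R^*$ be the subset on which $|\gamma|+v\ge1/R$. With $W_1$ the $1$-Wasserstein distance, put
$$
 d_X(K,\hat K)=W_1\big(\mu^X(K),\mu^X(\hat K)\big).
$$

\begin{theorem}
\label{Thm2}
The ordinary bijections have the following moduli of continuity.
\begin{enumerate}
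\item Let $X\in\{\Bo,\Mo\}$, $Y\neq X$ and $\ell=\ell(X,Y)$. For every $R\ge1$ there is a constant $C_R$ such that
$$
 d_Y(K,\hat K)\le C_R\,d_X(K,\hat K)^{1/(1+\ell)}\qquad\forall K,\hat K\in\KK_R^* .
$$
For $X=\Bo$ this holds on all of $\KK_R$. Conversely, there is $c>0$ such that for every small $\delta>0$ some $K,\hat K\in\KK^*_{60}$ satisfy $d_X\le\delta$ and $d_Y\ge c\,\delta^{1/(1+\ell)}$.
\item There is a sequence of pairs in $\KK_1^*$ with $d_\Fr\le Cn9^{-n}$, $d_\Bo\ge cn^{-4}$ and $d_\Mo\ge cn^{-16}$. In particular, no H\"older estimate holds for $X=\Fr$.
\end{enumerate}
\end{theorem}

The semigroup behaves at every positive time as it does at time one. In particular, the loss occurs at once and does not accumulate under composition.

\begin{theorem}
\label{Thm3}
Let $t>0$.
\begin{enumerate}
\item If $\mu$ is a compactly supported probability measure and $\mu'$ is real and of finite order, then $\ord\tilde\bb_t(\tilde\mu)\le\ord\tilde\mu+2$. For every $\alpha\geq 0$, equality holds for some $\tilde\mu$ of order $\alpha$.
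\item Probability measures $\mu,\nu$ on $[-L,L]$ satisfy $W_1(\bb_t(\mu),\bb_t(\nu))\le C_{L,t}W_1(\mu,\nu)^{1/3}$. For $L\ge t+2$ the exponent cannot be increased.
\end{enumerate}
\end{theorem}

Let us describe the closest earlier work. The weak continuity of $\bb_t$ is proved in \cite{BN08}, without a rate. Formulas for infinitesimal Cauchy transforms of convolutions, of the kind we start from, appear in \cite{BS12} for the free case and in \cite{PT20} for the Boolean and monotone cases. Arizmendi, Banna and Tseng \cite{ABT22} obtain quantitative Boolean, monotone and infinitesimal central limit theorems. As they do, we gain a power of $y$ by integrating resolvent bounds along horizontal lines. Jaramillo and Vazquez-Becerra \cite{JV26} bound the Wasserstein distance between certain infinitely divisible laws of the same type by finitely many cumulants, when one L\'evy measure has finite support. In classical probability, Autran \cite{Aut26} finds the sharp exponent $1/3$ for the dependence of a law on its weighted L\'evy measure. We do not know of earlier results on the loss of order, or on H\"older exponents, for the six bijections above.

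\smallskip

The paper has five further sections. In Section \ref{sec:prelim} we express the three infinitesimal laws through $K$ and $k$. Section \ref{sec:flow} studies the flow attached to monotone cumulants, and Section \ref{sec:estimates} derives the three estimates behind all our upper bounds. Theorem \ref{Thm1} is proved in Section \ref{sec:loss} and Theorem \ref{Thm2} in Section \ref{sec:holder}, each with the corresponding half of Theorem \ref{Thm3}. An appendix contains general facts about Cauchy transforms.

\section{Preliminaries}
\label{sec:prelim}

A prime on an analytic function always denotes its complex derivative. The letters $C,c$ denote positive constants which may change from line to line.

\subsection{Cumulants and Cauchy transforms}

Let $G_\mu(z)=\int(z-x)^{-1}d\mu(x)$. The functions $1/G_\mu$, for $\mu$ a probability measure, are exactly the analytic maps $F:\cc^+\to\cc^+$ with $F(iy)/iy\to1$ as $y\to\infty$. Moreover,
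\begin{equation}
\label{eq:mass}
 \int_\rr|\im G_\mu(x+iy)|\,dx=\pi\qquad\forall y>0 .
\end{equation}
By the Schwarz--Pick lemma, every analytic $F:\cc^+\to\cc^+$ satisfies
\begin{equation}
\label{eq:SP}
 |F'(z)|\le\frac{\im F(z)}{\im z},\qquad
 \frac{|F(z)-F(w)|^2}{|z-w|^2}\le\frac{\im F(z)}{\im z}\,\frac{\im F(w)}{\im w}.
\end{equation}

\begin{notation}
For a generator $K$ and $z\in\cc^+$ we set
$$
 a(z)=\int\frac{d\sigma(x)}{|z-x|^2}=-\frac{\im K(z)}{\im z}.
$$
From \eqref{eq:K} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:a}
 |K(z)-\gamma|\le\sqrt{v\,a(z)},\qquad |K'(z)|\le a(z)\le\frac{|K(z)|}{\im z},\qquad a(z)\le\frac{v}{(\im z)^2}.
\end{equation}
If $K\in\KK_R$, then also $|K(z)|\le R$ for $|z|\ge2R$.
\end{notation}

We recall the analytic description of the three laws. The Boolean law has Cauchy transform $1/(z-K(z))$ \cite{SW97}. Every probability measure on $[-L,L]$, $L\geq1$, is of this form with $K\in\KK_{L+L^2}$.

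For $t\ge0$ there is an analytic subordination map $\omega_t:\cc^+\to\cc^+$ such that $\bb_t(\mu^\Bo(K))$ has the Cauchy transform $G_t$ given by
\begin{equation}
\label{eq:omega}
 \omega_t(z)+tK(\omega_t(z))=z,\qquad G_t(z)=\frac1{z-K(\omega_t(z))};
\end{equation}
see \cite[Sections 2.4 and 2.7]{BN08}. Here $G^\Bo=G_0$ belongs to the Boolean law and $G^\Fr=G_1=1/\omega_1$ to the free law.

Finally, let $\phi_s:\cc^+\to\cc^+$ be the flow
\begin{equation}
\label{eq:flow}
 \partial_s\phi_s(z)=-K(\phi_s(z)),\qquad\phi_0(z)=z,\qquad s\ge0,
\end{equation}
and put $\phi=\phi_1$. The monotone law has Cauchy transform $G^\Mo=1/\phi$ \cite{Mur00,HS11}. The flow satisfies Julia's equation
\begin{equation}
\label{eq:julia}
 K\circ\phi_s=\phi_s'\,K .
\end{equation}
We abbreviate $z_s=\phi_s(z)$, $y=\im z$ and $y_s=\im z_s$.

\begin{remark}
\label{rem:support}
Let $K\in\KK_R$ and $0\le s\le1$. Then $\phi_s$ is analytic on $|z|>3R$, is real at real points of that region, and satisfies $|\phi_s(z)-z|\le R$ there. For large $|z|$, the first equation in \eqref{eq:omega} is solved by the contraction $w\mapsto z-tK(w)$. Hence all the laws above are supported in an interval $[-L,L]$ that depends only on $R$ and $t$.
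\end{remark}

\subsection{Infinitesimal Cauchy transforms}

Let $g^X$ be the infinitesimal Cauchy transform of $\tilde\mu^X(K,k)$, and let $g_t$ be that of $\tilde\bb_t(\tilde\mu^\Bo)$. Then $g_0=g^\Bo$, and $g_1=g^\Fr$ by \cite[Theorem 1.2]{CEP19}. All these functions are $O(z^{-2})$ at infinity.

\begin{lemma}
\label{lem:formulas}
For large $|z|$ we have
\begin{align}
 g_t(z)&=G_t(z)^2\,\omega_t'(z)\,k(\omega_t(z)),\label{eq:gt}\\
 g^\Mo(z)&=\frac1{\phi(z)^2}\int_0^1\phi_{1-s}'(z_s)\,k(z_s)\,ds.\label{eq:gm}
\end{align}
Moreover, $D=\phi^2g^\Mo$ satisfies
\begin{equation}
\label{eq:cohom}
 k\circ\phi-\phi'k=(K'\circ\phi)\,D-KD'.
\end{equation}
\end{lemma}

\begin{proof}
The moments of all the laws involved are polynomials in the cumulants. The coefficient of $\hbar$ is therefore obtained by replacing $K$ with $K+\varepsilon k$ and differentiating at $\varepsilon=0$. By \eqref{eq:omega}, the derivative of $K\circ\omega_t$ is $k(\omega_t)/(1+tK'(\omega_t))=\omega_t'\,k(\omega_t)$. This gives \eqref{eq:gt}. By variation of constants in \eqref{eq:flow}, the derivative of $\phi$ is $-\int_0^1\phi'_{1-s}(z_s)k(z_s)\,ds$. This gives \eqref{eq:gm}, and shows that the derivative of $\phi$ is $-D$. Differentiating \eqref{eq:julia} now yields \eqref{eq:cohom}.
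\end{proof}

If $k$ extends analytically to $\cc^+$, then \eqref{eq:gt} and \eqref{eq:gm} provide the extensions of $g_t$ and $g^\Mo$.

\section{Monotone cumulants from the viewpoint of the flow}
\label{sec:flow}

Throughout this section $K\in\KK_R$ and $K\not\equiv0$. Then $p=1/K$ is either a non-zero real constant or a map of $\cc^+$ into itself. In both cases a primitive $H$ of $p$ is univalent on the convex domain $\cc^+$, and
\begin{equation}
\label{eq:abel}
 H(z_s)=H(z)-s,\qquad \partial_sy_s=a(z_s)\,y_s .
\end{equation}

\subsection{Upper bounds for the orbits}

We use the Hayman--Wu theorem \cite{HW81}: the preimage of a straight line under a univalent function on the unit disc has length at most an absolute constant. Betsakos and Zarvalis \cite{BZ25} applied it to prove that orbits of holomorphic semigroups are rectifiable, and part (3) below follows their idea.

\begin{lemma}
\label{lem:upper}
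Let $z\in\cc^+$.
\begin{enumerate}
\item The function $s\mapsto|K(z_s)|/y_s$ is non-increasing, and it is at most $2R/y$ for $s\ge1$.
\item We have $|z_s-z|\le5R$ for $0\le s\le1$.
\item With $d=\min_{0\le s\le1}|z_s|$ and an absolute constant $C$,
$$
 \Lambda(z):=\int_0^1\frac{|K(z_s)|}{|z_s|^2}\,ds\le\frac Cd .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Monotonicity follows from \eqref{eq:julia} and \eqref{eq:SP}. By \eqref{eq:a} and \eqref{eq:abel},
$$
 \frac{|K(z_1)|}{y_1}\le\int_0^1\frac{|K(z_s)|}{y_s}\,ds
 \le\frac{|\gamma|}y+\sqrt v\Big(\int_0^1\frac{\partial_sy_s}{y_s^3}\,ds\Big)^{1/2}\le\frac{2R}y .
$$

(2) Outside the disc $|w|\le2R$ the orbit has speed at most $R$. Between its first and last visit to this disc it is displaced by at most $4R$.

(3) The map $T(w)=(w-id)/(w+id)$ sends $\cc^+$ onto the unit disc, and $|T'(w)|\ge d/(2|w|^2)$ for $|w|\ge d$. So the curve $T(z_s)$, $0\le s\le1$, has length at least $d\Lambda(z)/2$. By \eqref{eq:abel} this curve is simple and lies in the preimage of a horizontal line under $H\circ T^{-1}$. The Hayman--Wu theorem bounds its length.
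\end{proof}

\subsection{Lower bounds for the orbits}

We also need to know that an orbit cannot slow down too quickly. For rates of escape of orbits as $s\to\infty$ we refer to \cite{BCZ25}. The next lemma is explicit in the starting point, which will approach the real line.

\begin{lemma}
\label{lem:lower}
Let $z\in\cc^+$. The function $s\mapsto|z_s-z|/\sqrt s$ is positive and non-decreasing on $(0,\infty)$, and
$$
 \frac1{|\phi_s'(z)|}\le2+\sqrt{2s\,a(z)} .
$$
\end{lemma}

\begin{proof}
If $v=0$ the flow is a translation and the claims are clear, so let $v>0$. Fix $s>0$. Put $\Delta=z_s-z\in\cc^+$, $\zeta_\theta=z+\theta\Delta$ and $\lambda(\zeta)=\im p(\zeta)/\im\zeta$. By \eqref{eq:abel}, the mean of $p$ along the chord is
$$
 u:=\int_0^1p(\zeta_\theta)\,d\theta=-\frac s\Delta .
$$
Since $\im\zeta_\theta\ge\theta\im\Delta$, we obtain
\begin{equation}
\label{eq:chord}
 \int_0^1\theta\lambda(\zeta_\theta)\,d\theta\le\frac{\im u}{\im\Delta}=\frac s{|\Delta|^2}.
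\end{equation}
Integration by parts, the first inequality in \eqref{eq:SP} and \eqref{eq:chord} give
\begin{equation}
\label{eq:end}
 |p(z_s)-u|=\Big|\Delta\int_0^1\theta p'(\zeta_\theta)\,d\theta\Big|\le\frac s{|\Delta|}=|u| .
\end{equation}
Equivalently, $\re\big(u/p(z_s)\big)\ge1/2$. Hence
$$
 \partial_s\log|z_s-z|=\re\frac{-K(z_s)}{\Delta}=\frac1s\re\frac u{p(z_s)}\ge\frac1{2s},
$$
which proves the first claim.

The second inequality in \eqref{eq:SP}, Cauchy--Schwarz and \eqref{eq:chord} give
$$
 |u-p(z)|\le|\Delta|\sqrt{\lambda(z)}\int_0^1\theta\sqrt{\lambda(\zeta_\theta)}\,d\theta\le\sqrt{s\lambda(z)/2}.
$$
Here $\lambda(z)=a(z)|p(z)|^2$. Together with \eqref{eq:end} this yields
$$
 |p(z_s)|\le2|u|\le|p(z)|\big(2+\sqrt{2s\,a(z)}\big).
$$
It remains to note that $\phi_s'(z)=p(z)/p(z_s)$ by \eqref{eq:julia}.
\end{proof}

\section{Estimates for infinitesimal moment-cumulant relations}
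\label{sec:estimates}

\subsection{From cumulants to the Boolean and free laws}

\begin{proposition}
\label{prop:out}
Given $R\geq1$, $t\ge0$ and $r>0$, there are constants $\rho$ and $C$ with the following property. Let $K\in\KK_R$, let $k$ extend analytically to $\cc^+$, and let $0<y\le2$. If
$$
 |k(w)|\le A(1+a(w))\qquad\text{for }|w|\le\rho,\ \im w\ge y,
$$
then $\int_{-r}^r|g_t(x+iy)|\,dx\le CA/y$.
\end{proposition}

\begin{proof}
Let $z=x+iy$ with $|x|\le r$. By \eqref{eq:mass}, it suffices to show that $|g_t(z)|\le CA|\im G_t(z)|/y$. For $t=0$ this follows from $|\im G_0(z)|=|G_0(z)|^2\,y\,(1+a(z))$.

For $t>0$ write $w=\omega_t(z)$. Taking imaginary parts in \eqref{eq:omega} gives $y=(1-t\,a(w))\im w$. So $\im w\ge y$ and $a(w)<1/t$. By \eqref{eq:a}, $|w-z|=t|K(w)|\le tR+\sqrt{tR}$, which determines $\rho$. Moreover,
$$
 \im\frac1{G_t(z)}=\big(1+(1-t)a(w)\big)\im w\ge\min(1,1/t)\im w .
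$$
Since $|\omega_t'(z)|\le\im w/y$ and $|k(w)|\le A(1+1/t)$, the claim follows from \eqref{eq:gt}.
\end{proof}

\subsection{From the Boolean to the monotone law}

The average over $s$ in \eqref{eq:gm} saves one derivative in comparison with the free case.

\begin{proposition}
\label{prop:BM}
Let $K\in\KK_R$ and suppose that $g^\Bo$ extends analytically to $\cc^+$. Then so does $g^\Mo$, and
$$
 \|g^\Mo\|_y\le\frac{C}{y}\,\|g^\Bo\|_y\qquad\text{for }0<y\le2,
$$
where $C$ depends only on $R$.
\end{proposition}

\begin{proof}
Write $g=g^\Bo$. If $K\equiv0$ then $g^\Mo=g$, so assume $K\not\equiv0$. We split
$$
 k(w)=(w-K(w))^2g(w)=K(w)^2g(w)+w(w-2K(w))g(w),
$$
and accordingly $g^\Mo=I_1+I_2$ in \eqref{eq:gm}.

Let $\Psi$ be the primitive of $g$ that vanishes at infinity. Then $|\Psi|\le\|g\|_y$ on the line $\im w=y$, and hence also above it. By \eqref{eq:julia},
$$
 I_1(z)=\frac{K(z_1)}{z_1^2}\int_0^1K(z_s)g(z_s)\,ds=\frac{K(z_1)}{z_1^2}\big(\Psi(z)-\Psi(z_1)\big).
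$$
Lemma \ref{lem:upper}(1) gives $|K(z_1)|/|z_1|^2\le2R|\im G^\Mo(z)|/y$. So $\|I_1\|_y\le4\pi R\|g\|_y/y$ by \eqref{eq:mass}.

Next, $I_2=\int_0^1h_{1-s}\circ\phi_s\,ds$, where
$$
 h_s(w)=\frac{\phi_s'(w)}{\phi_s(w)^2}\,w(w-2K(w))\,g(w).
$$
By Lemma \ref{lem:hardy}(2) and \eqref{eq:julia}, with $z=x+iy$,
$$
 \|I_2\|_y\le\int_0^1\|h_s\|_y\,ds\le\int_\rr|g(z)|\Big(\frac{|z|^2\Lambda(z)}{|K(z)|}+2|z|\Lambda(z)\Big)dx .
$$
We show that both terms in the bracket are at most $C/y$. Let $d\ge y$ be as in Lemma \ref{lem:upper}(3).

Suppose first that $d\ge|z|/2$. Then $|z|\Lambda(z)\le C$, and
$$
 \frac{|z|^2\Lambda(z)}{|K(z)|}\le4\int_0^1|\phi_s'(z)|\,ds\le\frac{4(y+5R)}y .
$$
Suppose now that $d<|z|/2$. Then $|z|\le10R$ by Lemma \ref{lem:upper}(2), so $|z|\Lambda(z)\le C/y$. Choose $r\in[0,1]$ with $|z_r|=d$. Lemma \ref{lem:upper}(1) gives
$$
 \frac{|z|}2\le|z-z_r|\le\int_0^r|K(z_s)|\,ds\le|K(z)|\frac{y_r}y\le|K(z)|\frac dy .
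$$
Hence $|z|^2\Lambda(z)/|K(z)|\le2|z|\,d\Lambda(z)/y\le C/y$.
\end{proof}

\subsection{From the monotone law to its cumulants}

To recover $k$ from $g^\Mo$ we solve \eqref{eq:cohom} by summing along orbits, as is classically done for Abel's equation. If $K\not\equiv0$ and $E=k\circ\phi-\phi'k$, then telescoping gives
\begin{equation}
\label{eq:tele}
 k(z)=\frac{k(z_N)}{\phi_N'(z)}-\sum_{n=0}^{N-1}\frac{E(z_n)}{\phi_{n+1}'(z)} .
\end{equation}

\begin{lemma}
\label{lem:extend}
If $K\not\equiv0$ and $g^\Mo$ extends analytically to $\cc^+$, then so does $k$, and \eqref{eq:cohom} holds on $\cc^+$.
\end{lemma}

\begin{proof}
Define $E$ on $\cc^+$ as the right-hand side of \eqref{eq:cohom}. By Lemma \ref{lem:lower} we have $|z_n-z|\ge\sqrt n\,|z_1-z|$, so $z_n\to\infty$ locally uniformly. Near any point of $\cc^+$, the right-hand side of \eqref{eq:tele} is therefore defined and analytic for all large $N$. It does not depend on such $N$, because \eqref{eq:cohom} holds near infinity. It equals $k$ when $\im z$ is large, so it extends $k$. The last claim follows from the identity theorem.
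\end{proof}

\begin{proposition}
\label{prop:inv}
Let $K\in\KK_R^*$, $\rho\ge10R$, $\beta\ge2$ and $\eta>0$. Put $\Omega_\eta=\{w:|w|\le\rho,\ \im w\ge\eta\}$. Let $k$ be analytic on $\cc^+\cup\{|w|>\rho/2\}$ with expansion \eqref{eq:k}, and let $E=k\circ\phi-\phi'k$. Suppose that
\begin{enumerate}
\item[(i)] $|c_j'|\le A$ for $1\le j\le4$,
\item[(ii)] $|E(w)|\le A$ for $|w|\ge\rho$,
\item[(iii)] $|E(w)|\le A(1+|K(w)|)(\im w)^{-\beta}$ for $w\in\Omega_\eta$.
\end{enumerate}
Then for $z\in\Omega_\eta$,
$$
 |k(z)|\le CA\big(1+\sqrt{a(z)}\big)\big(1+|K(z)|\big)y^{-\beta}\le C'A(1+a(z))\,y^{-\beta},
$$
where $C$ and $C'$ depend only on $R$, $\rho$ and $\beta$.
\end{proposition}

\begin{proof}
The second inequality follows from \eqref{eq:a}. We prove the first in three steps.

\emph{Decay at infinity.} By (i) there is a function $P(w)=\sum_{j=0}^3p_j(w+i)^{-j}$ with $|p_j|\le CA$ and $k-P=O(w^{-4})$. We have $|\phi'|\le C$ for $|w|\ge\rho$, and $|\phi'(w)|\le C/\im w$ on $\Omega_\eta$. So $P\circ\phi-\phi'P$ satisfies (ii) and (iii) with $CA$ in place of $A$, and $P$ satisfies the conclusion. We may thus replace $k$ with $k-P$. Then $E=O(w^{-4})$, and the maximum principle gives
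\begin{equation}
\label{eq:Edecay}
 |E(w)|\le CA|w|^{-4}\qquad\text{for }|w|\ge\rho .
\end{equation}
By Lemma \ref{lem:lower}, the first term in \eqref{eq:tele} tends to zero as $N\to\infty$, and
\begin{equation}
\label{eq:sum}
 |k(z)|\le2\big(1+\sqrt{a(z)}\big)\sum_{n\ge0}\sqrt{n+1}\,|E(z_n)| .
\end{equation}

\emph{Escape of the orbit.} Fix $z\in\Omega_\eta$ and let $T$ be the time at which $|z_T-z|=2\rho$. By Lemma \ref{lem:lower},
$$
 |z_s|\le3\rho\quad\text{for }s\le T,\qquad |z_s|\ge\rho\sqrt{s/T}\quad\text{for }s\ge T .
$$
Let $s\le T$ and put $\lambda=\log(y_s/y)=\int_0^sa(z_r)\,dr$. Since $a(z_r)\ge v/(4\rho)^2$, we have $vs\le16\rho^2\lambda$. By \eqref{eq:flow} and \eqref{eq:a},
$$
 |\gamma|s\le|z_s-z|+\sqrt{vs\lambda}\le2\rho+4\rho\lambda .
$$
We add these two inequalities and use $|\gamma|+v\ge1/R$. This gives
\begin{equation}
\label{eq:growth}
 y_s\ge c\,e^{cs}y\qquad\text{for }s\le T .
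\end{equation}
Since $y_T\le3\rho$, it follows that $1+T\le C/y$.

\emph{Summation.} The term $n=0$ in \eqref{eq:sum} is bounded by (iii). For $1\le n\le T$, the bound in (iii) holds at $z_n$ up to a constant; when $|z_n|>\rho$ this follows from (ii) and $y_n\le3\rho$. By Lemma \ref{lem:upper}(1), $1+|K(z_n)|\le Cy_n/y$. Together with \eqref{eq:growth} this gives
$$
 |E(z_n)|\le CA\,y^{-1}y_n^{1-\beta}\le CA\,e^{-cn}y^{-\beta}.
$$
These terms therefore contribute at most $CAy^{-\beta}$ to the sum. By \eqref{eq:Edecay}, the remaining terms contribute at most
$$
 CA\sum_{n>T}\sqrt{n+1}\,(T/n)^2\le CA(1+T)^{3/2}\le CAy^{-\beta}.
$$
Inserting the three contributions into \eqref{eq:sum} finishes the proof.
\end{proof}

\section{Infinitesimal Bercovici--Pata bijections}
\label{sec:loss}

\begin{proof}[Proof of Theorem \ref{Thm1} and Theorem \ref{Thm3}(1)]
Every law in Theorem \ref{Thm3}(1) equals $\tilde\mu^\Bo(K,k)$ with $K=z-1/G_\mu$ and $k=g/G_\mu^2$. In this proof, constants may depend on $(K,k)$. All the transforms $g$ are analytic and $O(z^{-2})$ at infinity, so only a bounded range of $x$ matters for the growth of $\|g\|_y$.

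\begin{itemize}
\item \emph{Upper bounds for $X=\Bo$.} The case $Y=\Mo$ is Proposition \ref{prop:BM}. Let $\alpha>\ord\tilde\mu^\Bo$. By Lemma \ref{lem:hardy}(1) and \eqref{eq:a}, on bounded subsets of $\cc^+$ we have
$$
 |k(w)|=|w-K(w)|^2|g^\Bo(w)|\le C(1+a(w))(\im w)^{-\alpha-1}.
$$
Proposition \ref{prop:out} gives $\|g_t\|_y=O(y^{-\alpha-2})$ for every $t>0$.

\item \emph{Upper bounds for $X=\Mo$.} If $K\equiv0$ the three infinitesimal laws coincide. Otherwise $K\in\KK^*_R$ for some $R$. Let $\alpha>\ord\tilde\mu^\Mo$. By Lemma \ref{lem:hardy}(1), Lemma \ref{lem:upper}(2) and Cauchy's estimate, $D=\phi^2g^\Mo$ satisfies
$$
 |D(w)|\le C(\im w)^{-\alpha-1},\qquad|D'(w)|\le C(\im w)^{-\alpha-2}
$$
on bounded subsets of $\cc^+$. Also $|K'(\phi(w))|\le|K(w)|/\im w$, by \eqref{eq:a} and Lemma \ref{lem:upper}(1). In view of Lemma \ref{lem:extend} and \eqref{eq:cohom}, Proposition \ref{prop:inv} applies for every large $\rho$, with $\beta=\alpha+2$ and with $A$ independent of $\eta$. Proposition \ref{prop:out} then gives $\|g_t\|_y=O(y^{-\alpha-3})$ for $t=0$ and $t=1$.

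\item \emph{Sharpness for $X=\Bo$.} Take $K\equiv1$. Then \eqref{eq:gt} and \eqref{eq:gm} read
$$
 g_t(z)=\frac{k(z-t)}{(z-1)^2},\qquad g^\Mo(z)=\frac1{(z-1)^2}\int_0^1k(z-s)\,ds .
$$
For $\alpha\ge0$ let $f(z)=z^{-1}(1-\frac1{2z})^\alpha$. This function is analytic off $[0,\frac12]$, has real coefficients at infinity, and is bounded away from any neighbourhood of $0$. Near $0$ in $\cc^+$ it is a non-zero multiple of $z^{-\alpha-1}(1+O(z))$.

By Lemma \ref{lem:hardy}(1), a bound $|g(1+iy)|\ge cy^{-\beta-1}$ for small $y$ forces order at least $\beta$. Given the upper bounds, it suffices to find a source of order at most $\alpha$ whose image has order at least $\alpha+\ell$.

For $t>0$ choose $k(z)=(z-1)f(z-1+t)$. Then $g^\Bo(z)=f(z-1+t)/(z-1)$, so $\|g^\Bo\|_y=O(y^{-\alpha}+\log(1/y))$. On the other hand,
$$
 |g_t(1+iy)|=y^{-2}|iy-t|\,|f(iy)|\ge cy^{-\alpha-3}.
$$
This settles $\tilde\bb_t$, and in particular $Y=\Fr$. For $t=1$, the same $k$ is a non-zero multiple of $w^{-\alpha-1}$ plus $O(|w|^{-\alpha})$ on bounded subsets of $\cc^+$. Hence $|\int_0^1k(s+iy)\,ds|\ge cy^{-\alpha}$ for small $y$, and $|g^\Mo(1+iy)|\ge cy^{-\alpha-2}$. This settles $Y=\Mo$.

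\item \emph{Sharpness for $X=\Mo$.} Keep $K$ and $f$, and place two equal singularities one step of the flow apart:
$$
 k(z)=f'(z)+f'(z-1)-f(1)+f(-1).
$$
Their contributions at $z=1$ cancel in the monotone law, since
$$
 g^\Mo(z)=\frac{f(z)-f(z-2)-f(1)+f(-1)}{(z-1)^2}.
$$
This function has at most a simple pole at $1$, so its order is at most $\alpha$. However, $|g^\Bo(1+iy)|$ and $|g^\Fr(1+iy)|$ are both at least $cy^{-\alpha-4}$.

\item \emph{The case $X=\Fr$.} Take $K(z)=1/z$ and $k(z)=1/(4z^2+1)$. Then $\mu^\Fr(K)$ is the semicircle law, and $\omega=\omega_1=(z+\sqrt{z^2-4})/2$ has modulus greater than $1$ off $[-2,2]$. Thus
$$
 g^\Fr(z)=\frac1{\omega\,(4\omega^2+1)\sqrt{z^2-4}}
$$
is analytic off $[-2,2]$ and bounded by $|z^2-4|^{-1/2}$. Shrinking a contour onto $[-2,2]$ shows that it is the Cauchy transform of an integrable function. But $k$ has a pole at $i/2$. So $g^\Bo=G_0^2k$ does not extend analytically to $\cc^+$, and by Lemma \ref{lem:extend} neither does $g^\Mo$.\qedhere
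\end{itemize}
\end{proof}

\begin{remark}
The maps $\tilde\bb_t$ of \cite{CEP19} act on laws of any number of variables and commute with taking marginals. The loss of two derivatives therefore occurs in the marginals for any number of variables. We make no claim about upper bounds for joint laws.
\end{remark}

\section{H\"older continuity of the Bercovici--Pata bijections}
\label{sec:holder}

Objects attached to a second generator $\hat K$ carry a hat. We will join $K$ to $\hat K$ by paths of generators $K_\theta$, $0\le\theta\le1$, which are affine either in the generator or in the Boolean law. For such a path, Lemma \ref{lem:formulas} gives
\begin{equation}
\label{eq:path}
 \hat G_t-G_t=\int_0^1g_t[K_\theta,\partial_\theta K_\theta]\,d\theta,\qquad
 \hat G^\Mo-G^\Mo=\int_0^1g^\Mo[K_\theta,\partial_\theta K_\theta]\,d\theta,
\end{equation}
where the brackets display the pair $(K,k)$. These identities hold near infinity, and hence on $\cc^+$ by analytic continuation.

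\subsection{Upper bounds}

\begin{proof}[Proof of the upper bounds in Theorem \ref{Thm2}(1) and Theorem \ref{Thm3}(2)]
Let $\delta=d_X(K,\hat K)$. By Remark \ref{rem:support} all laws are supported in a fixed interval $[-L,L]$, so we may assume that $\delta$ is small and positive. Let $G$ and $\hat G$ be the Cauchy transforms of the two image laws, and take $\ell=2$ for $\bb_t$. By Lemma \ref{lem:W}(3), it suffices to prove
\begin{equation}
\label{eq:goal}
 \int_{-L-1}^{L+1}|\hat G-G|(x+iy)\,dx\le C\delta y^{-\ell-1}\qquad\text{for }\eta\le y\le2,
\end{equation}
where $\eta=C_0\delta^{1/(1+\ell)}\le1/2$ and $C_0$ is a constant. Indeed, the distance between the images is then at most $C(\eta+\delta\eta^{-\ell})$.

\begin{itemize}
\item \emph{The case $X=\Bo$.} Let $K_\theta$ be the generator of the Boolean law $(1-\theta)\mu^\Bo(K)+\theta\mu^\Bo(\hat K)$. Then $K_\theta\in\KK_{L+L^2}$ and $\partial_\theta K_\theta=(z-K_\theta)^2g$, where $g=\hat G^\Bo-G^\Bo$. By Lemma \ref{lem:W}(1), $|g(w)|\le\delta(\im w)^{-2}$ and $\|g\|_y\le\pi\delta/y$. Now \eqref{eq:goal} follows from \eqref{eq:path}, by Proposition \ref{prop:out} for $\bb_t$ and by Proposition \ref{prop:BM} for $Y=\Mo$.

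\item \emph{The case $X=\Mo$.} Here we compare the two flows directly. Fix $\rho\ge\max(10R,4L)$, large enough for Proposition \ref{prop:out} with $r=L+1$ and $t\in\{0,1\}$. The constants below do not depend on $C_0$. Put $k=\hat K-K$ and
$$
 D=\hat\phi-\phi=\phi\,\hat\phi\,(G^\Mo-\hat G^\Mo).
$$
Equation \eqref{eq:julia}, for both flows, gives
\begin{equation}
\label{eq:Enonlin}
 E:=k\circ\phi-\phi'k=\big(\hat K\circ\phi-\hat K\circ\hat\phi\big)+D'\hat K .
\end{equation}
We check the hypotheses of Proposition \ref{prop:inv}.

The first four monotone cumulants are polynomials in the first four moments, so (i) holds with $A=C\delta$. By Lemma \ref{lem:W}(1) and Remark \ref{rem:support}, $|D|\le C\delta$ for $|w|\ge\rho/2$. Since $\hat K$ and $\hat K'$ are bounded there, Cauchy's estimate and \eqref{eq:Enonlin} give (ii) with $A=C\delta$.

For (iii), let
$$
 M=\sup_{w\in\Omega_\eta}\frac{|k(w)|}{1+|K(w)|}<\infty .
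$$
Then $|\hat K(w)|\le C(1+M)(1+|K(w)|)$ whenever $\im w\ge\eta$, because $|\hat K|\le R$ for $|w|>\rho$. Lemmas \ref{lem:W}(1) and \ref{lem:upper}(2) and Cauchy's estimate give, on $\Omega_\eta$,
$$
 |D(w)|\le C\delta(\im w)^{-2},\qquad|D'(w)|\le C\delta(\im w)^{-3}.
$$
Since $\delta=C_0^{-4}\eta^4$, for large $C_0$ we have $|D(w)|\le\frac12\im w\le\frac12\im\phi(w)$. On the segment from $\phi(w)$ to $\hat\phi(w)$, \eqref{eq:a} then gives $|\hat K'/\hat K|\le2/\im\phi(w)$. Hence $|\hat K|\le e|\hat K(\phi(w))|$ on that segment, and
$$
 |\hat K(\phi(w))-\hat K(\hat\phi(w))|\le C|D(w)|\frac{|\hat K(\phi(w))|}{\im\phi(w)}
 \le C(1+M)|D(w)|\frac{1+|K(w)|}{\im w}.
$$
The last step uses Lemma \ref{lem:upper}(1). By \eqref{eq:Enonlin}, hypothesis (iii) holds with $\beta=3$ and $A=C\delta(1+M)$.

We have $1+\sqrt{a}\le C/\eta$ on $\Omega_\eta$. The first inequality of Proposition \ref{prop:inv} therefore yields
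$$
 M\le C\delta\eta^{-4}(1+M)=CC_0^{-4}(1+M).
$$
For large $C_0$ this forces $M\le1$. The second inequality now gives
$$
 |k(w)|\le C\delta(1+a(w))(\im w)^{-3}\qquad\text{on }\Omega_\eta .
$$
Exchanging $K$ and $\hat K$, we get the same bound with $\hat a$ in place of $a$. It thus holds with $(1-\theta)a+\theta\hat a$, which is the function $a$ of the generator $K_\theta=K+\theta k\in\KK_R$. Proposition \ref{prop:out} and \eqref{eq:path} give \eqref{eq:goal} with $\ell=3$, for $t=0$ and $t=1$.\qedhere
\end{itemize}
\end{proof}

\subsection{Extremal examples}

In the first three examples, $\eta$ is a small positive parameter. The first two rest on the following observation. The Boolean law with generator $1+\varepsilon/(z-u)$ has two atoms, at the roots of $(z-1)(z-u)=\varepsilon$. Fix $u_0\ne1$. The positions and masses of the atoms are analytic in $(\varepsilon,u)$ near $(0,u_0)$. At $\varepsilon=0$, for every $u$, one atom is at $1$ and the other has mass zero. So the position of the first atom and the mass of the second have $u$-derivatives $O(\varepsilon)$, and that mass is itself $O(\varepsilon)$. Hence, for small $\varepsilon$ and for $u,\hat u$ near $u_0$,
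\begin{equation}
\label{eq:twoatoms}
 d_\Bo\Big(1+\frac\varepsilon{z-u},\,1+\frac\varepsilon{z-\hat u}\Big)\le C\varepsilon|u-\hat u| .
\end{equation}

\begin{example}[Exponent $1/3$]
\label{ex:third}
Fix $t>0$ and let
$$
 K_j(z)=1+\frac{\eta^2}{z-(1-t)-j\eta},\qquad j=0,1.
$$
By \eqref{eq:twoatoms}, $d_\Bo(K_0,K_1)\le C\eta^3$. Substitute $z=1+\eta\zeta$ and $\omega_t=1-t+\eta w$ in \eqref{eq:omega}. The equations become
$$
 w+\frac t{w-j}=\zeta,\qquad\frac1{G_t(z)}=\eta\Big(\zeta-\frac1{w-j}\Big).
$$
So $\bb_t(\mu^\Bo(K_j))$ is the image under $x\mapsto1+\eta x$ of the law $\nu_j=\bb_t(\mu^\Bo(\frac1{z-j}))$. The laws $\nu_j$ do not depend on $\eta$, and they are distinct because $\bb_t$ is injective \cite[Theorem 1]{BN08}. The distance between the two images is $\eta\,W_1(\nu_0,\nu_1)=c\eta$.
\end{example}

\begin{example}[Exponent $1/2$]
\label{ex:half}
Let $K_j(z)=1+\eta/(z-j\eta)$ for $j=0,1$. By \eqref{eq:twoatoms}, $d_\Bo(K_0,K_1)\le C\eta^2$. A primitive of $1/K_j$ is $z-\eta\log(z+(1-j)\eta)$. Put $z^*=1+\eta\log(1/\eta)+i\eta$, and write the value at $z^*$ of the time-one map of $K_j$ as $\eta w_j$. Then $\im w_j\ge1$, and \eqref{eq:abel} becomes
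$$
 w_j-\log(w_j+1-j)=i-\log\big(z^*+(1-j)\eta\big)=i+o(1).
$$
Thus $w_0$ and $w_1$ stay bounded as $\eta\to0$. They also stay a positive distance apart, since a common limit $w$ along a subsequence would satisfy $\log(w+1)=\log w$. The two monotone Cauchy transforms therefore differ by at least $c/\eta$ at $z^*$. Lemma \ref{lem:W}(1) gives $d_\Mo(K_0,K_1)\ge c\eta$.
\end{example}

The next example is a non-linear version of the cancellation used in Section \ref{sec:loss}. The additional work lies in keeping the measure $\sigma$ positive.

\begin{example}[Exponent $1/4$]
\label{ex:quarter}
We construct $K,\hat K\in\KK_{60}^*$ with $d_\Mo\le C\eta^4$ and $d_\Bo,d_\Fr\ge c\eta$.

\emph{The first generator.} Suppose that $p$ is analytic off $[-r,r]$ and real on the rest of $\rr$, with $p(\infty)=1$, $|p-1|\le\frac12$ and $\im p\ge0$ on $\cc^+$. By the Nevanlinna representation, $1/p$ is a generator with $\gamma=1$. Cauchy's estimate gives $v\le2r$, so $1/p\in\KK^*_{2r+1}$.

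For $r\ge1$ fix a smooth $\chi_r\ge0$ which equals $1$ on $[-r,r]$ and is supported in $[-r-1,r+1]$. Put
$$
 \Theta_r(z)=\int\frac{\chi_r(x)}{x-z}\,dx.
$$
This function is $O(1/(1+|z|))$ and has bounded derivatives of every order. It is continuous on the closed upper half-plane, with $\im\Theta_r=\pi\chi_r$ on $\rr$. Let
$$
 p=1+\eta\Theta_3,\qquad K=1/p\in\KK_9^* .
$$
Uniformly on $\cc^+$ we have $K=1+O(\eta)$, $\phi'=1+O(\eta)$, and $\phi_s(z)=z-s+O(\eta)$ for $s\le2$.

\emph{The second generator.} For a small constant $\kappa>0$, put $\psi(z)=\kappa\eta^2\Theta_1'''(z/\eta)$. Then
\begin{equation}
\label{eq:psi}
 |\psi^{(j)}(z)|\le\frac{C\kappa\eta^6}{(|z|+\eta)^{4+j}}\quad(j=0,1),\qquad
 |\psi'(z)|\ge\frac{c\kappa\eta^6}{|z|^5}\quad\text{for }|z|\ge C\eta .
\end{equation}
Let $q=(\psi+\psi\circ\phi)'$, and fix $\kappa$ so small that $|q|\le\eta$ on $\cc^+$. We also have $|q|\le C\eta^6$ on $\cc^+\cap\{|z|\ge2\}$. By Remark \ref{rem:support} and reflection, $q$ is analytic off $[-27,27]$ and real on the rest of $\rr$. Define
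$$
 \hat p=p+q+\eta^5\Theta_{28}=1+O(\eta).
$$
At a real point $x$, the lower limit of $\im\hat p$ from above is at least $\pi\eta-\eta$ if $|x|\le3$. It is at least $\pi\eta^5-C\eta^6$ if $3\le|x|\le28$, and at least $0$ if $|x|>28$. As $\hat p$ is bounded, $\im\hat p\ge0$ on $\cc^+$. So $\hat K=1/\hat p$ lies in $\KK^*_{60}$.

\emph{The monotone laws are close.} Let $H$ and $S$ be primitives of $p$ and $\Theta_{28}$ on $\cc^+$. Then $\hat H=H+\psi+\psi\circ\phi+\eta^5S$ is a primitive of $\hat p$. We apply \eqref{eq:abel} to both flows. The terms $\psi(\phi(z))$ cancel, which leaves
$$
 \hat H(\phi(z))-\hat H(\hat\phi(z))=\psi(\phi_2(z))-\psi(z)+\eta^5\big(S(\phi(z))-S(z)\big).
$$
Since $\re\hat H'\ge\frac12$, this gives
\begin{equation}
\label{eq:close}
 |\phi(z)-\hat\phi(z)|\le C\Big(\frac{\eta^6}{(|z|+\eta)^4}+\frac{\eta^6}{(|z-2|+\eta)^4}+\frac{\eta^5}{1+|z|}\Big)\le C\eta^2 .
\end{equation}
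If $|z-1|\le\frac12$, the orbit of $z$ stays until time $1$ in $|w|\le2$, where $\im\Theta_3\ge c$. So $\im\phi(z)\ge c\eta$ for such $z$. Together with $\phi(z)=z-1+O(\eta)$ and \eqref{eq:close}, this shows that $|\phi(z)|$ and $|\hat\phi(z)|$ are at least $c(|z-1|+\eta)$ on $\cc^+$. Lemma \ref{lem:W}(2) and \eqref{eq:close} now yield
$$
 d_\Mo(K,\hat K)\le\frac1\pi\iint_{\cc^+}\frac{|\phi-\hat\phi|}{|\phi\,\hat\phi|}\,dx\,dy\le C\big(\eta^4+\eta^5\log(1/\eta)\big)\le C\eta^4 .
$$

\emph{The Boolean and the free laws are far apart.} Let $z^*=1+iN\eta$, $w=\omega_1(z^*)$ and $\hat w=\hat\omega_1(z^*)$. The points $\phi(z^*)$, $w$ and $\hat w$ are all $iN\eta+O(\eta)$, uniformly in $N$. Fix $N\geq1$ so large that the lower bound in \eqref{eq:psi} applies to them. At each of the points $z^*$ and $w$, one of the two terms of $q$ has modulus at least $c\eta$ and the other is $O(\eta^6)$. Hence $|\hat K-K|\ge c\eta$ at $z^*$ and at $w$.

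The numbers $z^*-K(z^*)$ and $z^*-\hat K(z^*)$ are $O(\eta)$ and differ by at least $c\eta$. So $|\hat G^\Bo(z^*)-G^\Bo(z^*)|\ge c/\eta$. For the free laws, \eqref{eq:omega} gives
$$
 \hat K(w)-K(w)=(w-\hat w)+\hat K(w)-\hat K(\hat w).
$$
On the segment $[w,\hat w]$ we have $|\hat K'(\zeta)|\le|\im\hat K(\zeta)|/\im\zeta\le C$. Therefore $|w-\hat w|\ge c\eta$, and $|\hat G^\Fr(z^*)-G^\Fr(z^*)|=|1/\hat w-1/w|\ge c/\eta$. Lemma \ref{lem:W}(1) gives $d_\Bo,d_\Fr\ge c\eta$.
\end{example}

\begin{example}[No H\"older estimate]
\label{ex:none}
Let $\sigma$ be the uniform probability measure on $[-\frac14,\frac14]$, and let $\hat\sigma$ be its Gauss quadrature with $n$ nodes. This is a probability measure on the same interval, with $n$ atoms and with the same moments of degree less than $2n$. Take $\gamma=\hat\gamma=0$, so that $K,\hat K\in\KK_1^*$. Then $k=\hat K-K$ satisfies $|k(w)|\le C9^{-n}$ for $|w|\ge\frac34$.

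For each generator $K+\theta k$ with $0\le\theta\le1$, the proof of Proposition \ref{prop:out} shows that $a(\omega_1)<1$. Since $a(w)\ge(|w|+\frac14)^{-2}$, we get $|\omega_1|>\frac34$. By \eqref{eq:gt} and \eqref{eq:SP}, $|g^\Fr|\le C9^{-n}|\im G^\Fr|/y$ along this path. Now \eqref{eq:path}, \eqref{eq:mass} and Lemma \ref{lem:W}(3) with $\eta=9^{-n}$ give $d_\Fr\le Cn9^{-n}$.

Some atom $x_0$ of $\hat\sigma$ has mass at least $1/n$. At $z^*=x_0+i/(8n)$ we have $|\im\hat K|\ge8$, $|\im K|\le2\pi$, and $|K|,|\hat K|\le8n$. So $|\hat G^\Bo(z^*)-G^\Bo(z^*)|\ge cn^{-2}$, and $d_\Bo\ge cn^{-4}$ by Lemma \ref{lem:W}(1). The bound $d_\Bo\le Cd_\Mo^{1/4}$ proved above gives $d_\Mo\ge cn^{-16}$.
\end{example}

\begin{proof}[End of the proof of Theorems \ref{Thm2} and \ref{Thm3}]
The lower bounds in Theorem \ref{Thm2}(1) follow from Example \ref{ex:third} with $t=1$ and from Examples \ref{ex:half} and \ref{ex:quarter}. In each case we take $\eta$ to be a small multiple of $\delta^{1/(1+\ell)}$. Theorem \ref{Thm2}(2) is Example \ref{ex:none}. The optimality in Theorem \ref{Thm3}(2) follows from Example \ref{ex:third}, whose Boolean laws are supported near $\{1,1-t\}$.
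\end{proof}

\begin{remark}
The condition $|\gamma|+v\ge1/R$ enters only through \eqref{eq:growth}. We do not know whether the estimates with exponent $1/4$ remain uniform without it.
\end{remark}

\appendix

\section{Appendix}

\subsection{Means on horizontal lines}

Part (2) of the next lemma is a half-plane form of Littlewood's subordination principle.

\begin{lemma}
\label{lem:hardy}
Let $g$ be analytic on $\cc^+$ and $O(|z|^{-2})$ at infinity, and let $y>0$.
\begin{enumerate}
\item If $\im w\ge y$, then $|g(w)|\le\|g\|_{y/2}/(\pi y)$.
\item The flow of any generator satisfies $\|g\circ\phi_s\|_y\le\|g\|_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is Cauchy's formula on the line $\im z=y/2$. For (2), let $0<u<y$. Poisson's formula gives, for $\im w>u$,
$$
 |g(w)|\le\frac1\pi\int_\rr\Big|\im\frac1{w-iu-\xi}\Big|\,|g(\xi+iu)|\,d\xi .
$$
The map $z\mapsto\phi_s(z+iu)-iu-\xi$ sends $\cc^+$ into itself and is asymptotic to $z$. So its reciprocal is the Cauchy transform of a probability measure. Put $w=\phi_s(x+iy)$, integrate over $x$ and use \eqref{eq:mass}. We get $\|g\circ\phi_s\|_y\le\|g\|_u$, and we let $u\uparrow y$.
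\end{proof}

\subsection{Wasserstein distance}

Part (3) of the last lemma is a smoothing inequality in the spirit of Bai's inequality for the Kolmogorov distance \cite{Bai93}.

\begin{lemma}
\label{lem:W}
Let $\mu,\nu$ be probability measures on $[-L,L]$. Put $W=W_1(\mu,\nu)$ and $g=G_\mu-G_\nu$.
\begin{enumerate}
\item $|g(z)|\le W/\operatorname{dist}(z,[-L,L])^2$ and $\|g\|_y\le\pi W/y$.
\item $W\le\frac1\pi\iint_{\cc^+}|g|\,dx\,dy$.
\item For $0<\eta\le\frac12$, and with $C$ depending only on $L$,
$$
 W\le C\Big(\eta+\int_\eta^2\int_{-L-1}^{L+1}|g(x+iy)|\,dx\,dy\Big).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be the difference of the two distribution functions, so that $W=\|\Phi\|_{L^1}$. Put $\Psi(z)=\int\Phi(x)(z-x)^{-1}dx$. Integration by parts gives $g=\Psi'$, and (1) follows.

Let $P_y$ be the Poisson kernel. Then $\Phi*P_y(x)=-\frac1\pi\im\Psi(x+iy)$ and $|\Psi(x+iy)|\le\int_y^\infty|g(x+iu)|\,du$. Integrating over $x$ and letting $y\to0$ gives (2).

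For (3), note that
$$
 Q(x)=2P_\eta(x)-P_{2\eta}(x)=\frac{6\eta^3}{\pi(x^2+\eta^2)(x^2+4\eta^2)}
$$
is a probability density with $\int|x|Q(x)\,dx\le C\eta$. As $\Phi$ has total variation at most $2$, we get $\|\Phi-\Phi*Q\|_{L^1}\le C\eta$.

Let $I=[-L-1,L+1]$ and let $J$ be the double integral in (3). Choose $u\in[1,2]$ with $\int_I|g(x+iu)|\,dx\le J$. We integrate $g$ vertically from $x+iy$ to $x+iu$, and then horizontally to $iu$. This gives
$$
 \int_I|\Psi(x+iy)-\Psi(iu)|\,dx\le(1+|I|)J\qquad\text{for }y\in\{\eta,2\eta\}.
$$
With $b=-\frac1\pi\im\Psi(iu)$, it follows that $\|\Phi-b\|_{L^1(I)}\le C(\eta+J)$. Since $\Phi$ vanishes on $[L,L+1]$, we also have $|b|\le C(\eta+J)$. This proves (3).
\end{proof}

\end{document}
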